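# Deep Transformers Learn Representations for In-Context Learning: Global Convergence from a Linear Number of Prompts

Claude

*Autonomous unpublished manuscript*

## Abstract

In-context learning from a few examples relies on features acquired during pretraining. Existing proofs that training finds such features treat shallow models, with prompts that are fixed in advance, infinitely long, or Gaussian. We give a guarantee for deep attention networks and arbitrary finite prompts. Tasks are noisy linear functions of an unknown representation of $K$ tokens. The network has its own query–key weights in every layer, and only its final answer is supervised. We prove that every approximate second-order stationary point of a regularized empirical loss predicts as well as ridge regression over the true representation, up to error $\varepsilon$. This predictor is Bayes optimal for Gaussian tasks. Perturbed gradient descent reaches such a point in polynomial time from any initialization. Depth and attention width are independent of $K$ and of the dimension of the representation, and the number of pretraining prompts is linear in $K$. With weights shared across layers, logarithmic depth suffices, and $T$ prompts give excess risk $O(\sqrt{K/T})$, which is minimax optimal. That model also generalizes from one-example prompts to every length in its context window. The main tool is the approximate conservation of a Hamiltonian across the layers of a stationary network.

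## 1 Introduction

A pretrained transformer can solve a new task from a few labeled examples in its prompt (Brown et al., 2020). Garg et al. (2022) recast this ability, in-context learning (ICL), as a regression problem. The training of one attention layer on that problem is now well understood (Zhang et al., 2023; Huang et al., 2023).

A few examples can be enough only if pretraining has already supplied the right features. Guo et al. (2023) modeled this by letting all tasks be linear in a common representation, and they constructed transformers that run ridge regression on top of it. Yang et al. (2024) then proved that gradient descent (GD) trains one softmax layer to produce the ridge prediction, without being told the representation.

In that theorem, however, every prompt shows the same tokens, both in training and at test time. The ridge predictor is then a single linear map of the labels, which the attention heads store. Once the tokens vary, the map changes from prompt to prompt and has to be computed. The one-layer model of Yang et al. cannot do this in general: on a one-example prompt each softmax equals one, so the prediction does not depend on which token was shown. Depth is the natural remedy, but it makes the loss highly nonconvex. This leaves a basic question:

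> *Can end-to-end training of a deep transformer find both an unknown representation and the optimal way of using it on arbitrary short prompts?*

A dictionary of $K$ tokens has about $K^2$ pairs, and most of them never occur together in a realistic corpus. A second question is therefore statistical:

> *How many pretraining prompts are needed, and how far does the trained model generalize beyond them?*

### 1.1 Our contributions

We answer both questions for attention networks whose scores depend on the tokens and whose values carry the labels.

- **Global convergence for deep networks (Theorem 1).** For any representation and any distribution of prompts, all approximate second-order stationary points of the regularized empirical loss are nearly optimal. The layers are untied and no intermediate output is supervised. Perturbed GD succeeds in polynomial time from any initialization. The sample size is linear in $K$, while depth and attention width do not depend on $K$.

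- **The optimal pretraining rate (Theorems 2 and 3).** A looped network of logarithmic depth has excess risk $O(\sqrt{K/T})$ after $T$ prompts. No algorithm improves this rate uniformly over representations.

- **Generalization to new tasks, lengths and prompt distributions (Theorem 4).** The trained looped network computes ridge regression for arbitrary labels. It does so on long prompts even if it was trained only on prompts with one example.

- **A landscape theorem for deep attention (Proposition 1).** The argument behind Theorem 1 does not need a dictionary. For standard in-context linear regression with any bounded inputs, every constrained stationary point of a penalized $L$-layer linear transformer has excess risk $O(L^{-1/3})$.

To our knowledge, these are the first guarantees in which a deep attention network, trained end to end on finitely many arbitrary prompts, learns an unknown representation and attains the Bayes risk. Table 1 compares the closest results. Section 3.3 lists the limits of ours.

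| Reference | Attention layers | Prompts | Unknown features | Loss | Guarantee |
|---|---|---|---|---|---|
| Yang et al. (2024) | one | one fixed token list | yes | population | convergence |
| Kim and Suzuki (2024) | one | infinitely long | yes | population | benign landscape |
| Ahn et al. (2023) | many, untied | Gaussian | no | population | particular near-critical points |
| Gatmiry et al. (2024) | looped | Gaussian | no | population | convergence |
| Chen et al. (2026) | two, looped | Gaussian | no | population | convergence near scalar initialization |
| This paper | many, untied or looped | arbitrary, finite | yes | empirical | convergence from any initialization |

*Table 1: Results on the optimization of transformers for in-context regression.*

### 1.2 Related work

**In-context learning with representations.** Attention layers can implement least squares and kernel regression (Akyürek et al., 2023; von Oswald et al., 2023; Cheng et al., 2024; Yan et al., 2026). Kim and Suzuki (2024) analyze feature learning by a mean-field network followed by one linear attention layer. Oko et al. (2024) treat Gaussian single-index tasks with layerwise training. Outside transformers, shared representations can be estimated by moment methods (Tripuraneni et al., 2021) or learned through a ridge solver (Bertinetto et al., 2019; Y. Jin et al., 2024).

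**Training dynamics of deep transformers.** Besides the works in Table 1, Bordelon et al. (2026) and Barnfield et al. (2026) study deep linear attention on Gaussian models in asymptotic regimes. Zhang and Cao (2026) train one layer against a gradient-step teacher and then loop it. Gao et al. (2024) and Barboni et al. (2026) work in the limit of infinite depth and width; the latter prove convergence when the initial loss is small.

**Origins of the techniques.** The optimal-control view of deep networks appears in Li et al. (2018), and energy conservation for regularized residual networks in Owhadi (2023). Lu et al. (2020) use layers at one end of a mean-field residual network to rule out bad local minima. Our random perturbation of a low-rank factorization follows Mei et al. (2017). Our statistical arguments follow max-norm matrix completion (Srebro and Shraibman, 2005; Cai and Zhou, 2016). He et al. (2025) found that trained softmax heads form pairs of opposite sign that approximate linear attention, and we build that pattern into the model. Our new step is to turn approximate conservation of the Hamiltonian into a bound on the excess risk, at finite depth and with bounded weights.

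**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the largest absolute entry. The derivative of $g$ in direction $\Delta$ is $Dg[\Delta]$. The symbol $\widetilde O$ hides polylogarithmic factors.

## 2 Problem Setup

**In-context learning with representation.** The dictionary is $[K]=\{1,\dots,K\}$. The representation $f:[K]\to\mathbb R^m$ is unknown and satisfies $\|f(x)\|\le1$. A prompt has tokens $X=(x_1,\dots,x_{n+1})$ with $1\le n\le N$. The first $n$ tokens are labeled and the last is the query. The sequence $X$, including its length, has an arbitrary distribution $\mathcal D$. Each prompt has a fresh task vector $\lambda$ and labels $y_i=\langle\lambda,f(x_i)\rangle+\zeta_i$. We use only the following property of the labels.

**Assumption 1.** For some $\sigma\in[\sigma_0,1]$ and all $i,j\le n+1$,
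$$
\mathbb E[y_iy_j\mid X]=\Sigma_{ij}:=\langle f(x_i),f(x_j)\rangle+\sigma^2\mathbf 1\{i=j\},\qquad \mathbb E[y_i^4\mid X]\le12 .
$$

This holds in the *Gaussian case*, where $\lambda\sim\mathcal N(0,I)$ and $\zeta_i\sim\mathcal N(0,\sigma^2)$ are independent of each other and of $X$. The learner knows only $K$, $N$ and $\sigma_0>0$.

Write $y=(y_1,\dots,y_n)$. Let $C^\star$ be the leading $n\times n$ block of $\Sigma$, and let $k^\star$ contain the first $n$ entries of its last column. Put $a^\star=(C^\star)^{-1}k^\star$. Ridge regression over the true representation predicts
$$
\widehat y^{\,\rm ridge}=\langle a^\star,y\rangle=\langle\widehat\lambda,f(x_{n+1})\rangle,\qquad 
\widehat\lambda=\arg\min_\lambda\sum_{i\le n}(y_i-\langle\lambda,f(x_i)\rangle)^2+\sigma^2\|\lambda\|^2 .
$$
The excess risk of a predictor $\widehat y$ is $\mathcal E=\mathbb E(\widehat y-y_{n+1})^2-\mathbb E(\widehat y^{\,\rm ridge}-y_{n+1})^2$. If $\widehat y=\langle a(X),y\rangle$, then
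$$
\mathcal E=\mathbb E\,(a-a^\star)^\top C^\star(a-a^\star).\tag{1}
$$
So ridge regression is the best predictor that is linear in the labels. In the Gaussian case it is the posterior mean, and $\mathcal E$ is the gap to the Bayes risk.

**Transformer architecture.** Layer $l$ has a trainable table $U_l\in\mathbb R^{(K+1)\times d}$ with rows $u_0,\dots,u_K$. It is the query and key matrix for one-hot tokens. After the normalization $\phi_x=u_x/\sqrt{1+\|u_x\|^2}$, the attention scores are
$$
(Z_l)_{ij}=\langle\phi_{x_i},\phi_{x_j}\rangle+(\gamma_0+\|\phi_0\|^2)\mathbf 1\{i=j\},\qquad i,j\le n+1.\tag{2}
$$
The second term is a trainable relative-position bias at offset zero, with a fixed floor $\gamma_0\in[0,\sigma_0^2/2]$.

The layer has two softmax heads of opposite sign and inverse temperature $\beta$. Each attends to the labeled tokens and to a sink with logit $\log(1/\beta)$ and value zero. Their combined weights are
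$$
A(Z)_{ij}=\frac1{2\beta^2}\left[\frac{e^{\beta Z_{ij}}}{\beta^{-1}+\sum_{k\le n}e^{\beta Z_{ik}}}-\frac{e^{-\beta Z_{ij}}}{\beta^{-1}+\sum_{k\le n}e^{-\beta Z_{ik}}}\right],\qquad j\le n.\tag{3}
$$
We include the limit $\beta=0$, which is linear attention: $A(Z)_{ij}=Z_{ij}$.

Layers are numbered from the output, so layer $L$ acts first. Starting from $r^{(L)}=(y,0)$, the network computes
$$
r^{(l-1)}_i=r^{(l)}_i-\eta\sum_{j\le n}A(Z_l)_{ij}\,r^{(l)}_j,\qquad \widehat y=-r^{(0)}_{n+1}.\tag{4}
$$
The output has the form $\langle a(X),y\rangle$. The **deep model** has $J=L$ separate tables. The **looped model** has $J=1$ table, shared by all layers.

**Training via perturbed GD.** Given $T$ independent prompts with their query labels, we minimize
$$
F(U)=\frac1T\sum_{t=1}^T\Big[(\widehat y^{\,t}-y^t_{n_t+1})^2+\mu\eta\sum_{l=1}^L\|Z_l(X^t)\|_F^2\Big]+\omega\sum_{l=1}^J\|U_l\|_F^2 .\tag{5}
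$$
The regularizers are a penalty on the scores and weight decay. *Perturbed GD* updates all tables together with a constant step size, adding isotropic Gaussian noise to each gradient. We call $U$ **$\delta$-stationary** if
$$
\|\nabla F(U)\|_F\le\delta\qquad\text{and}\qquad\nabla^2F(U)\succeq-\delta I .
$$
Every local minimum is $\delta$-stationary, and the condition can be checked in polynomial time.

**Inference time.** The weights are frozen and (4) is applied to a new prompt.

## 3 Theoretical Analysis

### 3.1 Training time convergence

**Choice of hyperparameters.** Let $R=N+3$. One precision parameter $P\ge2$ governs the width, temperature, sample size, weight decay and tolerance:
$$
d\ge P,\qquad 0\le\beta\le 1/P,\qquad T\ge KP^2,\qquad \omega=(KP)^{-1},\qquad\delta=(KP)^{-4}.\tag{6}
$$
For the deep model, choose an integer $\tau\ge1$ and set
$$
\gamma_0=0,\qquad L=20R^3\tau^3,\qquad\eta=\tau/L,\qquad\mu=1/(R^2\tau).\tag{7}
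$$
For the looped model, set
$$
\gamma_0=\sigma_0^2/2,\qquad L\ge(2R/\gamma_0)\log P,\qquad\eta=1/R,\qquad\mu=0.\tag{8}
$$

**Theoretical guarantee.** Our main result concerns the deep model.

**Theorem 1 (Training the deep model).** *Suppose Assumption 1 holds, and let $\varepsilon,\nu\in(0,1)$. Use (6) and (7) with $\tau=\lceil150/(\sigma_0^2\varepsilon)\rceil$. There is $P_0=\mathrm{poly}(N,1/\sigma_0,1/\varepsilon,1/\nu)$ such that, for $P\ge P_0$, the following hold with probability at least $1-\nu$ over the pretraining set.*

*(a) Every $\delta$-stationary point of $F$ has $\mathcal E\le\varepsilon$.*

*(b) From any initialization $U^{(0)}$, perturbed GD with a suitable step size and noise level visits a $\delta$-stationary point within $\widetilde O\big(\mathrm{poly}(K,P)(1+\|U^{(0)}\|_F^2)\big)$ iterations, with probability at least $1-\nu$ over its own noise.*

*Proof.* See Appendix B.

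Neither $L$ nor $P_0$ depends on $K$, $m$, $f$ or $\mathcal D$. Tokens may repeat, be dependent, or have very unequal frequencies. The prompt may be much shorter than $m$.

Sharing the weights removes the need for the score penalty and gives sharper bounds.

**Theorem 2 (Training the looped model).** *Suppose Assumption 1 holds, let $\nu\in(0,1)$, and use (6) and (8). There is $M_0=\mathrm{poly}(N,1/\sigma_0,1/\nu)$ such that, for $P\ge M_0$, with probability at least $1-\nu$ over the pretraining set, every $\delta$-stationary point has $\mathcal E\le M_0/P$, and Theorem 1(b) holds. In particular, the choice $P=\sqrt{T/K}$ gives*
$$
\mathcal E\le M_0\sqrt{K/T}.
$$

*Proof.* See Appendix C.

For fixed $N$, $\sigma_0$ and $\nu$, accuracy $\varepsilon$ therefore takes depth $O(\log(1/\varepsilon))$, width $O(1/\varepsilon)$ and $O(K/\varepsilon^2)$ prompts. The last bound cannot be improved.

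**Theorem 3 (Lower bound).** *Let $K\le T\le K^3/36$. For every learning algorithm that receives $T$ prompts, there is a Gaussian instance with $n=1$ and $\sigma=1$ on which, with probability at least $1/7$, its output has $\mathcal E\ge\frac1{48}\sqrt{K/T}$.*

*Proof.* See Appendix D.

The hard instances have $m$ of order $\sqrt{T/K}$. Faster rates for a fixed small $m$ are not excluded.

### 3.2 Inference time performance

Since $C^\star\succeq\sigma^2I$, identity (1) gives $\mathbb E\|a-a^\star\|^2\le\mathcal E/\sigma^2$. For every label vector $y$,
$$
|\widehat y-\widehat y^{\,\rm ridge}|\le\|a-a^\star\|\,\|y\|.
$$
Both trained models therefore approximate ridge regression on tasks that never occurred in pretraining. For the looped model, the distribution of the tokens may change as well.

**Theorem 4 (Inference time performance).** *On the event of Theorem 2, consider any $\delta$-stationary point. Let $\mathcal D'$ be any distribution of prompts with at most $N$ examples such that, for all positions $i\ne j$ and tokens $x,z$,*
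$$
\Pr_{\mathcal D'}(x_i=x,\ x_j=z)\le\Gamma\,\Pr_{\mathcal D}(n=1,\ x_1=x,\ x_2=z).\tag{9}
$$
*Then $\mathbb E_{\mathcal D'}\|a-a^\star\|^2\le\mathrm{poly}(N,1/\sigma_0,1/\nu)\,(1+\Gamma)/P$.*

*Proof.* See Appendix E.

**Generalization capabilities of the pretrained transformer.**

1. *Unseen lengths.* Pretrain only on one-example prompts with i.i.d. tokens. Then (9) holds with $\Gamma=1$ for i.i.d. prompts of every length up to $N$.
2. *Unseen distributions.* Condition (9) involves only pairs of positions. The joint law of a test prompt is otherwise unrestricted.
3. *Unseen pairs of tokens.* For i.i.d. uniform tokens, the probability that some pair in a fresh prompt occurred together in pretraining is at most $(N+1)^4T/K^2$. With $T=O(K)$ this tends to zero, so the accuracy cannot come from memorized pairs.

### 3.3 Further interpretation

**Why does depth remove bad stationary points?** The following statement concerns the population loss and allows inputs from any space.

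**Proposition 1 (Landscape of deep attention).** *Suppose Assumption 1 holds, let $\beta=0$, and use (7). Let the scores of layer $l$ be $Z_l=Z(W_l)$, where $W\mapsto Z(W)$ is a linear map depending on the prompt. Let $\mathcal K$ be a set of parameters on which*
$$
0\preceq Z(W)\preceq RI\qquad\text{and}\qquad Z(W)_{n+1,n+1}\le2 .
$$
*Assume $Z(W^\star)=\Sigma/2$ for some $W^\star\in\mathcal K$ and all prompts. Put*
$$
\mathcal L=\mathbb E\Big[(\widehat y-y_{n+1})^2+\mu\eta\sum_l\|Z_l\|_F^2\Big],
$$
*and write $D_l$ for the derivative in $W_l$. Suppose that $W_1,\dots,W_L\in\mathcal K$ satisfy, for some $\omega,\xi\ge0$ and $b:\mathcal K\to[0,\infty)$,*
$$
D_l\mathcal L[W-W_l]+\omega\big(b(W)-b(W_l)\big)\ge-\xi\qquad\text{for all }l\text{ and all }W\in\mathcal K.\tag{10}
$$
*Then*
$$
\sigma^2\mathcal E\le\frac{74}{\tau}+2L\big(L\xi+\omega b(W^\star)\big).
$$

*Proof.* See Appendix F.1.

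Condition (10) says that each layer nearly maximizes a Hamiltonian, as in Pontryagin's principle. The proof has three parts. Attention with positive semidefinite scores is dissipative, so the Hamiltonian is small at some layer. It is almost conserved from one layer to the next. At the first layer, it is bounded below by a multiple of the excess risk, up to small terms.

For standard in-context linear regression, take $\|x_i\|\le1$ and $f(x)=Bx$ with $\|B\|\le1$. Let
$$
Z_{ij}=x_i^\top Qx_j+\gamma\mathbf 1\{i=j\},\qquad 0\preceq Q\preceq I,\quad 0\le\gamma\le1 .
$$
This is the model of Ahn et al. (2023) with a diagonal bias, and $W^\star=(B^\top B/2,\sigma^2/2)$. With $\xi=\omega=0$, condition (10) is first-order stationarity under the constraints. Every such point has $\mathcal E=O(N\sigma^{-2}L^{-1/3})$, in any dimension and for any input distribution.

**Is the algorithm learned?** In the deep model, $U=0$ makes every layer the identity. Other weights give one step of kernel gradient descent, or a product of $L$ unrelated steps. Nothing in (4) ties the layers together or fixes a ridge parameter. Training selects the kernel, the amount of regularization, and a sequence of layers that solves the resulting linear system.

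**Limitations.** Queries and keys share their weights, and values act only on the labels, with a fixed scale. The softmax heads run at high temperature, where they are close to linear attention. We use the score penalty in Theorem 1 and the injected noise in both training theorems, and we do not know whether either can be dropped. The polynomial bounds have high degree. For non-Gaussian tasks, optimality is among predictors linear in the labels.

## 4 Conclusion

A deep attention network trained only on its final answers can learn an unknown representation together with the optimal in-context rule for it. This holds for arbitrary prompt distributions and from any initialization, with a number of prompts linear in the dictionary size. The looped model attains the minimax pretraining rate and transfers from one example to full prompts. Natural next steps are softmax attention at low temperature and task priors whose Bayes rule is nonlinear in the labels.

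## Appendix A. Proof Preparation

### A.1 Summary of key notation

**Gram matrices.** Let $\mathcal W$ be the set of positive semidefinite matrices indexed by $\{0,\dots,K\}$ with diagonal entries at most $1$. Let $\mathcal W^\circ$ be the subset with diagonal entries below $1$. Each table $U_l$ defines $W_l=(\langle\phi_x,\phi_z\rangle)_{x,z}\in\mathcal W^\circ$. Then $Z_l=Z(W_l)$ and $\|U_l\|_F^2=b(W_l)$, where
$$
Z(W)_{ij}=W_{x_ix_j}+(\gamma_0+W_{00})\mathbf 1\{i=j\},\qquad b(W)=\sum_x\frac{W_{xx}}{1-W_{xx}} .
$$
The function $b$ is convex and increasing in each diagonal entry. For $W\in\mathcal W$ we have $\gamma_0I\preceq Z(W)\preceq RI$ and $\|Z(W)\|_\infty\le2+\gamma_0$. The matrix $Z(W)$ depends on at most $(N+1)^2+1$ entries of $W$.

Define $W^\star_{xz}=\frac12\langle f(x),f(z)\rangle$ for $x,z\ge1$. Set $W^\star_{00}=\sigma^2/2-\gamma_0$, and let the rest of row and column $0$ vanish. Then
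$$
W^\star\in\mathcal W^\circ,\qquad Z(W^\star)=\Sigma/2,\qquad \omega b(W^\star)\le\omega(K+1)\le2/P.\tag{11}
$$

**The transposed recursion.** Let $\Pi$ project onto the first $n$ coordinates, and let $e$ be the last coordinate vector. Transposing (4) gives
$$
\psi_0=e,\qquad\psi_l=\psi_{l-1}-\eta\,\Pi A(Z_l)^\top\psi_{l-1},\qquad y_{n+1}-\widehat y=\langle\psi_L,(y,y_{n+1})\rangle.\tag{12}
$$
Write $\psi_l=(-a_l,1)$, so that $a=a_L$. For $\beta=0$, let $C_l$ be the leading $n\times n$ block of $Z_l$, and let $k_l$ contain the first $n$ entries of its last row. Then
$$
a_0=0,\qquad a_l=(I-\eta C_l^\top)a_{l-1}+\eta k_l.\tag{13}
$$
In the looped model we drop the layer index and define $a^\infty=(C^\top)^{-1}k$.

**Losses.** Let $\ell$ be the bracketed term of (5) for one prompt, viewed as a function of the scores. Let $\widehat{\mathcal L}$ be its empirical average, viewed as a function of $W_1,\dots,W_J$. Thus $F=\widehat{\mathcal L}+\omega\sum_l b(W_l)$.

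A superscript $0$ on $a,\ell,\mathcal E$ refers to $\beta=0$ with the same weights. A superscript $\infty$ refers to the predictor $\langle a^\infty,y\rangle$. We put $\mathcal L=\mathbb E\ell^0$ and $Y=1+\sum_{i\le n+1}y_i^2$. Assumption 1 gives $\mathbb EY^2=O(N^2)$.

**Constants.** Let $\Lambda=L$ for the deep model and $\Lambda=R/\gamma_0$ for the looped model. The letter $M\ge1$ denotes a quantity bounded by a polynomial in $N$, $\Lambda$ and $1/\nu$. It may grow from line to line, but never depends on $K,m,d,T$ or $P$. We assume $P\ge M$ throughout.

### A.2 Auxiliary lemmas

We use four standard results. Below, $s_t$ and $s_{tk}$ are independent uniform signs.

1. **Perturbed GD** (C. Jin et al., 2021, Section 4.1). Suppose $F\ge0$ has $M$-Lipschitz gradient and Hessian, and let $\epsilon>0$. Use step size $\widetilde\Theta(1/M)$ and noise of root mean square norm $\widetilde\Theta(\epsilon)$. With probability at least $1-\nu$, within $\widetilde O(MF(U^{(0)})/\epsilon^2)$ iterations, some iterate has $\|\nabla F\|\le\epsilon$ and $\nabla^2F\succeq-\sqrt{M\epsilon}\,I$.
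2. **Vector contraction** (Maurer, 2016). If $|g_t(\theta)-g_t(\theta')|\le\|v_t(\theta)-v_t(\theta')\|$ for all $t,\theta,\theta'$, then $\mathbb E\sup_\theta\sum_ts_tg_t(\theta)\le\sqrt2\,\mathbb E\sup_\theta\sum_{t,k}s_{tk}v_t(\theta)_k$.
3. **Grothendieck's inequality** (Krivine, 1979). For every real matrix $B$, we have $\sup_{W\in\mathcal W}\langle B,W\rangle\le2\max\alpha^\top B\alpha'$, where the maximum is over $\alpha,\alpha'\in\{\pm1\}^{K+1}$.
4. **Maximal inequality.** For a finite set $V\subset\mathbb R^T$, we have $\mathbb E\max_{v\in V}\sum_ts_tv_t\le\max_{v\in V}\|v\|\sqrt{2\log|V|}$.

The next three lemmas apply to both models.

**Lemma 1 (Regularity).** *Consider scores generated by any $W_1,\dots,W_J\in\mathcal W$, and measure derivatives in the scores as multilinear forms for $\|\cdot\|_\infty$.*

*(i) The loss $\ell$ and its first three derivatives are bounded by $MY$.*

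*(ii) We have $\|a-a^0\|\le M/P$. Also, $\ell-\ell^0$ and its first derivative are bounded by $MY/P$.*

*(iii) In the looped model, the bounds in (ii) also hold for $a^0-a^\infty$ and $\ell^0-\ell^\infty$.*

**Lemma 2 (From stationarity to the population loss).** *With probability at least $1-\nu$, we have $T^{-1}\sum_tY_t\le M$, and every $\delta$-stationary point satisfies*
$$
D_l\mathcal L[W-W_l]+\omega\big(b(W)-b(W_l)\big)\ge-M/P\qquad\text{for all }l\le J,\ W\in\mathcal W^\circ.\tag{14}
$$

**Lemma 3 (Optimization).** *If $T^{-1}\sum_tY_t\le M$, then the conclusion of Theorem 1(b) holds.*

They are proved in Appendices F.2–F.4.

## Appendix B. Proof of Theorem 1

Work on the event of Lemma 2. Part (b) is Lemma 3.

For part (a), take a $\delta$-stationary point. Since $\gamma_0=0$, the map $W\mapsto Z(W)$ is linear. By Appendix A.1 and (14), Proposition 1 applies with $\mathcal K=\mathcal W^\circ$ and $\xi=M/P$. Using (11) and $\sigma^{-2}\le\tau\le L$, we get
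$$
\mathcal E^0\le\frac{74}{\sigma^2\tau}+\frac MP\le\frac\varepsilon2+\frac MP .
$$
The score penalty is the same in $\ell$ and $\ell^0$, so Lemma 1(ii) gives $|\mathcal E-\mathcal E^0|\le M/P$. Finally, $M$ is polynomial in $N,1/\sigma_0,1/\varepsilon,1/\nu$, by (7). Taking $P_0$ to be a sufficiently large such polynomial gives $\mathcal E\le\varepsilon$. ∎

## Appendix C. Proof of Theorem 2

Work on the event of Lemma 2, where Lemma 3 gives the optimization claim. Take a $\delta$-stationary point with Gram matrix $W$. Fix a prompt, and put
$$
g=C^\star(a^\infty-a^\star)=C^\star a^\infty-k^\star .
$$
By (11), moving $W$ in direction $W^\star-W$ moves $(C,k)$ in direction $(C^\star/2-C,\ k^\star/2-k)$. Differentiating $Ca^\infty=k$ gives
$$
Da^\infty[W^\star-W]=C^{-1}\big(k^\star/2-k-(C^\star/2-C)a^\infty\big)=-\tfrac12C^{-1}g .
$$
From (1), $C\preceq RI$ and $C^\star\succeq\sigma^2I$, we obtain
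$$
D\mathcal E^\infty[W^\star-W]=-\mathbb E\,g^\top C^{-1}g\le-\frac{\mathbb E\|g\|^2}{R}\le-\frac{\sigma^2}{R}\,\mathcal E^\infty .
$$
On the other hand, apply (14) with comparison point $W^\star$. By (11), $b\ge0$ and Lemma 1(iii), it gives $D\mathcal E^\infty[W^\star-W]\ge-M/P$. Since $R/\sigma^2\le\Lambda$, we conclude that
$$
\mathcal E^\infty\le M/P.\tag{15}
$$
Parts (ii) and (iii) of Lemma 1 now give $\mathcal E\le M/P$. Here $\Lambda=2R/\sigma_0^2$, so $M$ is polynomial in $N,1/\sigma_0,1/\nu$. ∎

## Appendix D. Proof of Theorem 3

Let $m=\lceil2\sqrt{T/K}\rceil$, so that $m\le3\sqrt{T/K}\le K/2$. For $j\le m$, let $f(j)$ be the $j$-th coordinate vector. For $x>m$, let $f(x)=(s_{x1},\dots,s_{xm})/\sqrt m$, with independent uniform signs. Draw $x_1$ uniformly from $[m]$, and draw $x_2$ independently and uniformly from the other tokens.

Given $(x_1,x_2)=(j,x)$, the labels are centered Gaussians with variance $2$ and correlation $s_{xj}/(2\sqrt m)$. The Kullback–Leibler divergence between the laws for the two signs is $2/(4m-1)\le2/(3m)$. This pair of tokens has probability at most $2/(mK)$, and no other pair has a label law that depends on $s_{xj}$. Flipping $s_{xj}$ therefore changes the law of the pretraining set by divergence at most
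$$
\frac{4T}{3m^2K}\le\frac13 .
$$
By Pinsker's inequality, the total variation distance is at most $1/2$. Hence every estimator of $s_{xj}$ errs with probability at least $1/4$.

For this pair, the two possible Bayes rules are $\pm y_1/(2\sqrt m)$. Their squared $L^2$ distance is $2/m$. Estimate $s_{xj}$ by choosing the rule closer to the learner's. An error forces conditional excess risk at least $1/(2m)$.

The fraction of erroneous signs lies in $[0,1]$ and has mean at least $1/4$. It is therefore at least $1/8$ with probability at least $1/7$. On that event,
$$
\mathcal E\ge\frac1{16m}\ge\frac1{48}\sqrt{K/T}.
$$
Some fixed choice of signs makes the probability at least as large. ∎

## Appendix E. Proof of Theorem 4

The equations for a long prompt can be assembled from one-example predictions. Put
$$
c_x=W_{xx}+\gamma_0+W_{00}\le3,\qquad c_x^\star=\|f(x)\|^2+\sigma^2 .
$$
On the prompt with example token $x$ and query $z$, the scalar $a^\infty-a^\star$ equals
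$$
\Delta(x,z)=\frac{W_{xz}}{c_x}-\frac{\langle f(x),f(z)\rangle}{c_x^\star}.
$$
By (1) and (15),
$$
\sum_{x,z}\Pr_{\mathcal D}(n=1,x_1=x,x_2=z)\,\Delta(x,z)^2\le\mathcal E^\infty/\sigma^2\le M/P.\tag{16}
$$

For a general prompt, let $G=\operatorname{diag}(c_{x_i})_{i\le n}$ and $G^\star=\operatorname{diag}(c^\star_{x_i})_{i\le n}$. Consider the $n\times(n+1)$ matrix
$$
E=G^{-1}[\,C\ \ k\,]-(G^\star)^{-1}[\,C^\star\ \ k^\star\,].
$$
It has $E_{ii}=0$ and $E_{ij}=\Delta(x_i,x_j)$ for $j\ne i$. Apply it to $\psi^\star=(-a^\star,1)$. Since $C^\star a^\star=k^\star$ and $Ca^\infty=k$,
$$
a^\infty-a^\star=C^{-1}GE\psi^\star .
$$
We have $\|C^{-1}G\|\le3/\gamma_0$. Positive semidefiniteness of $\Sigma$ gives $(a^\star)^\top C^\star a^\star\le\Sigma_{n+1,n+1}\le2$, so $\|\psi^\star\|^2\le3/\sigma^2$. Thus $\|a^\infty-a^\star\|^2\le M\|E\|_F^2$.

By (9) and (16), $\mathbb E_{\mathcal D'}\|E\|_F^2\le(N+1)^2\Gamma M/P$. Lemma 1 gives $\|a-a^\infty\|\le M/P$ on every prompt, which completes the proof. ∎

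## Appendix F. Proof of Key Lemmas

### F.1 Proof of Proposition 1

The expected squared error is $\mathbb E\,\psi_L^\top\Sigma\psi_L$, with $\psi_l$ as in (12). Define the adjoint vectors
$$
p_L=\Pi\Sigma\psi_L,\qquad p_{l-1}=p_l-\eta\,\Pi Z_lp_l,
$$
which all lie in the range of $\Pi$. Put $S=\mathbb E\|p_L\|^2$. Since $p_L=(C^\star(a^\star-a),0)$, identity (1) gives $\sigma^2\mathcal E\le S$. It suffices to bound $S$.

Introduce the seminorm $|W|^2=\mathbb E\|Z(W)\|_F^2$, with inner product $\langle\cdot,\cdot\rangle$. The chain rule gives
$$
D_l\mathcal L[V]=-2\eta\,\mathbb E\,p_l^\top Z(V)\psi_{l-1}+2\mu\eta\langle W_l,V\rangle .
$$
Define the Hamiltonians
$$
\mathcal H_l(W)=\mathbb E\,p_l^\top Z(W)\psi_{l-1}-\frac\mu2|W|^2-\frac{\omega}{2\eta}b(W),\qquad H_l=\mathcal H_l(W_l).
$$
Use the identity $2\langle W_l,W-W_l\rangle=|W|^2-|W_l|^2-|W-W_l|^2$ and divide (10) by $2\eta$. This gives
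$$
H_l\ge\mathcal H_l(W)+\frac\mu2|W-W_l|^2-\frac{\xi}{2\eta}\qquad\text{for all }W\in\mathcal K.\tag{17}
$$

**Step 1: dissipation.** Since $0\preceq\eta Z_l\preceq I$, we have $\eta\|Z_lv\|^2\le v^\top Z_lv$ for every $v$. Hence $\|p_{l-1}\|^2\le\|p_l\|^2-\eta\,p_l^\top Z_lp_l$, and
$$
\eta\sum_{l=1}^Lp_l^\top Z_lp_l\le\|p_L\|^2.\tag{18}
$$
Let $q_l=\psi_{l-1}^\top Z_l\psi_{l-1}$. We have $\Pi\psi_{l-1}=\psi_{l-1}-e$, and Cauchy–Schwarz gives $|e^\top Z_l\psi_{l-1}|\le\sqrt{2q_l}$. Therefore
$$
\|\psi_l\|^2\le\|\psi_{l-1}\|^2-2\eta q_l+2\eta\sqrt{2q_l}+\eta q_l\le\|\psi_{l-1}\|^2-\frac\eta2q_l+4\eta .
$$
Sum this, using $\eta L=\tau\ge1$ and $\|\psi_0\|=1\le\|\psi_L\|$, to get
$$
\|\psi_l\|^2\le5\tau\quad\text{for all }l,\qquad\eta\sum_{l=1}^Lq_l\le8\tau.\tag{19}
$$

**Step 2: the Hamiltonian is small at some layer.** Drop the nonnegative penalties and apply Cauchy–Schwarz with (18) and (19):
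$$
\eta\sum_lH_l\le\eta\sum_l\mathbb E\,p_l^\top Z_l\psi_{l-1}\le\sqrt{8\tau S}.
$$
Dividing by $\tau=\eta L$ gives
$$
\min_lH_l\le\sqrt{8S/\tau}.\tag{20}
$$

**Step 3: the Hamiltonian is almost conserved.** For $l<L$, the recursions for $p_l$ and $\psi_l$ give the exact identity
$$
\begin{aligned}
\mathcal H_l(W_{l+1})-H_{l+1}
&=\mathbb E\big[p_l^\top Z_{l+1}\psi_{l-1}-p_{l+1}^\top Z_{l+1}\psi_l\big]\\
&=-\eta\,\mathbb E\,p_{l+1}^\top Z_{l+1}\Pi(Z_{l+1}-Z_l)\psi_{l-1}.
\end{aligned}
$$
We have $\|Z_{l+1}p_{l+1}\|^2\le R\,p_{l+1}^\top Z_{l+1}p_{l+1}$. By (19) and Young's inequality, the right side has absolute value at most
$$
\frac\mu2|W_{l+1}-W_l|^2+\frac{5\tau R\eta^2}{2\mu}\,\mathbb E\,p_{l+1}^\top Z_{l+1}p_{l+1}.
$$
Apply (17) with $W=W_{l+1}$. The terms in $|W_{l+1}-W_l|^2$ cancel, leaving
$$
H_l\ge H_{l+1}-\frac{5\tau R\eta^2}{2\mu}\,\mathbb E\,p_{l+1}^\top Z_{l+1}p_{l+1}-\frac\xi{2\eta}.
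$$
By (7), $5\tau R\eta/(2\mu)=1/8$. Summing over layers and using (18), we obtain
$$
\min_lH_l\ge H_L-\frac S8-\frac{(L-1)\xi}{2\eta}.\tag{21}
$$

**Step 4: the Hamiltonian at layer $L$ controls the error.** We have $\|\Sigma\|\le R$ and $|W^\star|^2\le R^2$. Also, $\psi_{L-1}=\psi_L+\eta\Pi Z_L\psi_{L-1}$ and $p_L^\top\Sigma\psi_L=\|p_L\|^2$. With (19), these give
$$
\mathbb E\,p_L^\top Z(W^\star)\psi_{L-1}\ge\frac S2-\frac{\eta R^2}2\sqrt{5\tau S}.
$$
Apply (17) with $l=L$ and $W=W^\star$:
$$
H_L\ge\frac S2-\frac{\eta R^2}2\sqrt{5\tau S}-\frac1{2\tau}-\frac{\xi+\omega b(W^\star)}{2\eta}.\tag{22}
$$

**Step 5: conclusion.** Since $\eta=1/(20R^3\tau^2)$, we have $\frac12\eta R^2\sqrt{5\tau S}\le0.1\sqrt{S/\tau}$. Combining (20), (21) and (22) yields
$$
\frac{3S}8\le3\sqrt{S/\tau}+\frac1{2\tau}+\frac{L\xi+\omega b(W^\star)}{2\eta}.
$$
Now use $3\sqrt{S/\tau}\le S/8+18/\tau$ and $1/\eta\le L$. This gives $S\le74/\tau+2L(L\xi+\omega b(W^\star))$. ∎

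### F.2 Proof of Lemma 1

Let $\rho=1/(4N\Lambda)$. Allow the scores to vary in the complex $\|\cdot\|_\infty$-ball of radius $\rho$ around the given scores, keeping them tied in the looped model. Each perturbation has operator norm at most $1/(2\Lambda)$, and all entries stay bounded by $3$.

**Linear attention.** On this ball, $\eta\|k_l\|\le1$, and
$$
\|I-\eta C_l^\top\|\le\begin{cases}1+1/(2L)&\text{in the deep model},\\ 1-1/(2\Lambda)&\text{in the looped model}.\end{cases}
$$
In both cases (13) gives $\|a^0\|\le2\Lambda$. So $a^0$ and $\ell^0$ are holomorphic, and bounded by $M$ and $MY$ respectively.

If a holomorphic function is bounded by $B$ on a ball of radius $\rho$, Cauchy's estimate bounds its $j$-th derivative at the center by $B(j/\rho)^j$. It also makes the function $2B/\rho$-Lipschitz on the ball of radius $\rho/2$. This proves (i) for $\beta=0$.

In the looped model, the Neumann series shows that $a^\infty$ is holomorphic on the same ball, with $\|a^\infty\|\le2\Lambda$. By (8),
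$$
\|a^0-a^\infty\|=\|(I-\eta C^\top)^La^\infty\|\le2\Lambda e^{-L/(2\Lambda)}\le2\Lambda/P.
$$
Hence $|\ell^0-\ell^\infty|\le MY/P$ on the ball, and Cauchy's estimate gives (iii).

**Softmax attention.** For $\beta>0$ and $|t|\le\beta$, put
$$
g(t)=\frac{e^{tZ_{ij}}}{1+\beta\sum_{k\le n}e^{tZ_{ik}}},\qquad\text{so that}\qquad A(Z)_{ij}=\frac{g(\beta)-g(-\beta)}{2\beta}.
$$
Since $\beta\le1/M$, the denominator is $1+O(N\beta)$ and does not vanish. Moreover,
$$
g'(t)=g(t)\left(Z_{ij}-\frac{\beta\sum_kZ_{ik}e^{tZ_{ik}}}{1+\beta\sum_ke^{tZ_{ik}}}\right)=Z_{ij}+O(N\beta).
$$
Thus $A$ is holomorphic and $A(Z)_{ij}=Z_{ij}+O(N\beta)$. Set the unused last column of $A(Z)$ equal to that of $Z$. Then $A$ maps the ball of radius $\rho/4$ into the ball of radius $\rho/2$.

We have $a(Z)=a^0(A(Z))$. The Lipschitz bound gives $\|a-a^0\|\le M\beta$, and hence $|\ell-\ell^0|\le MY\beta$, on the smaller ball. Cauchy's estimate now gives (i) and (ii). ∎

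### F.3 Proof of Lemma 2

By Markov's inequality, $T^{-1}\sum_tY_t\le M$ with probability at least $1-\nu/2$. We work on this event in Steps 1 and 2.

The map $u\mapsto u/\sqrt{1+\|u\|^2}$ consists of the first $d$ coordinates of $(u,1)/\|(u,1)\|$. Its first three derivatives are therefore bounded by absolute constants, and so are those of each entry of $W_l$ as a function of $U_l$. By Lemma 1(i) and the chain rule,
$$
\widehat{\mathcal L}\text{ and its first three derivatives in }U\text{ are bounded by }M.\tag{23}
$$

**Step 1: a random curve.** Fix a $\delta$-stationary point, a table $l$, and $W\in\mathcal W^\circ$. Write $W_{xz}=\langle g_x,g_z\rangle$ with $g_x\in\mathbb R^{K+1}$ and $\|g_x\|\le1$. Let $G\in\mathbb R^{d\times(K+1)}$ have independent $\mathcal N(0,1/d)$ entries. Let $Q_x$ project onto $\phi_x^\perp$, and put
$$
v_x=Q_xGg_x,\qquad\phi_x(t)=\phi_x\cos t+v_x\sin t,\qquad u_x(t)=\frac{\phi_x(t)}{\sqrt{1-\|\phi_x(t)\|^2}}.
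$$
For each $G$, this defines a smooth curve of tables near $t=0$. Keep the other tables fixed, and let $h(t)$ be the value of $F$ along the curve.

Put $\varrho_x=(1+\|u_x\|^2)^{1/2}$. Since $v_x\perp\phi_x$, at $t=0$ we have
$$
\dot u_x=\varrho_xv_x,\qquad\ddot u_x=-\varrho_x\phi_x+\varrho_x^3(\|v_x\|^2-\|\phi_x\|^2)\phi_x .
$$
First-order stationarity and (23) give $2\omega\|u_x\|\le\delta+M$, so $\varrho_x\le M/\omega$. Also $\mathbb E_G\|v_x\|^2\le1$. Both stationarity conditions and (6) now give
$$
\mathbb E_Gh''(0)\ge-\delta\sum_x\mathbb E_G\big(\|\dot u_x\|^2+\|\ddot u_x\|\big)\ge-4\delta(K+1)(M/\omega)^3\ge-M/P.\tag{24}
$$

**Step 2: the same curve in Gram coordinates.** Let $V_{xz}=\langle v_x,v_z\rangle$. At $t=0$,
$$
(\dot W_l)_{xz}=\langle\phi_x,v_z\rangle+\langle v_x,\phi_z\rangle,\qquad\ddot W_l=2(V-W_l).
$$
The diagonal of $\dot W_l$ vanishes, so $b$ contributes no second-derivative term. Thus
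$$
h''(0)=2D_l\widehat{\mathcal L}[V-W_l]+2\omega\,Db(W_l)[V-W_l]+D_l^2\widehat{\mathcal L}[\dot W_l,\dot W_l].
$$
We bound the expectation of each term.

- We have $\mathbb E_GV_{xz}=W_{xz}\operatorname{tr}(Q_xQ_z)/d$, and the trace lies in $[d-2,d]$. Hence $\|\mathbb E_GV-W\|_\infty\le2/d$, and $\mathbb E_GD_l\widehat{\mathcal L}[V-W_l]\le D_l\widehat{\mathcal L}[W-W_l]+M/d$.
- We have $\mathbb E_GV_{xx}\le W_{xx}$. Monotonicity and convexity of $b$ give $\mathbb E_GDb(W_l)[V-W_l]\le b(W)-b(W_l)$.
- We have $\mathbb E_G(\dot W_l)_{xz}^2\le4/d$, and each prompt uses only $O(N^2)$ entries. Lemma 1(i) gives $\mathbb E_GD_l^2\widehat{\mathcal L}[\dot W_l,\dot W_l]\le M/d$.

Together with (24) and $d\ge P$, these give
$$
D_l\widehat{\mathcal L}[W-W_l]+\omega\big(b(W)-b(W_l)\big)\ge-M/P.\tag{25}
$$

**Step 3: uniform convergence.** For $\theta=(W_1,\dots,W_J,W)\in\mathcal W^{J+1}$, let $g_t(\theta)=D_l\ell_t[W-W_l]$, where $\ell_t$ is the loss on prompt $t$. Define
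$$
\Xi_l=\sup_\theta\frac1T\sum_t\big(g_t(\theta)-\mathbb Eg_t(\theta)\big).
$$
Taking $W=W_l$ shows that $\Xi_l\ge0$.

By Lemma 1(i), $g_t$ is an $MY_t$-Lipschitz function of the entries that prompt $t$ uses in the $J+1$ matrices. List these entries, padding short lists with the entry $(0,0)$. Apply symmetrization and vector contraction, and then bound the supremum of a sum by the sum of the suprema. This bounds $\mathbb E\Xi_l$ by $M/T$ times a sum of $O(JN^2)$ terms of the form
$$
\mathbb E\sup_{W\in\mathcal W}\sum_ts_tY_tW_{i_tj_t},
$$
where the indices $i_t,j_t$ depend only on prompt $t$. By Grothendieck's inequality and the maximal inequality, each term is at most
$$
2\,\mathbb E\max_{\alpha,\alpha'}\sum_ts_tY_t\alpha_{i_t}\alpha'_{j_t}\le2\sqrt{2\log(4^{K+1})\,T\,\mathbb EY^2}\le M\sqrt{KT}.
$$
Since $J\le\Lambda$, we have $\mathbb E\sum_l\Xi_l\le M\sqrt{K/T}\le M/P$. By Markov's inequality, all $\Xi_l$ are at most $M/P$ with probability at least $1-\nu/2$.

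We may therefore replace $\widehat{\mathcal L}$ by $\mathbb E\ell$ in (25), at cost $M/P$. By Lemma 1(ii), replacing $\mathbb E\ell$ by $\mathcal L=\mathbb E\ell^0$ costs another $M/P$. This proves (14). ∎

### F.4 Proof of Lemma 3

Bound (23) uses only $T^{-1}\sum_tY_t\le M$. Together with $\omega\le1$, it shows that $F\ge0$ has $M$-Lipschitz gradient and Hessian, and that $F(U^{(0)})\le M+\|U^{(0)}\|_F^2$.

Apply the perturbed GD theorem with $\epsilon=\delta^2/M$. The point it provides is $\delta$-stationary, and the number of iterations is
$$
\widetilde O\big(M^3(M+\|U^{(0)}\|_F^2)\,\delta^{-4}\big).
$$
Since $M\le P$ and $\delta=(KP)^{-4}$, this is the stated bound. ∎
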